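\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cn}{\mathcal{C}_n(z)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Optimal designs for estimating the slope of a polynomial regression in several factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
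\maketitle

\begin{abstract}
We study approximate designs for estimating the gradient at a point $z$ in a polynomial regression of total degree $n$ in $d$ factors. Let $z$ be a fixed interior point of a compact convex design space. We show that the attainable information matrices, multiplied by $n^2$, agree up to a factor $1+O(\sqrt{\log n/n})$ with those of a first-order regression on a set determined by the inscribed ellipses through $z$. For every information function this gives designs with at most $nd(d+1)$ points whose efficiency tends to one as $n\to\infty$. We also find the limiting radial distribution of all designs with this property. These results hold with intercept, and without intercept if the design space contains the origin. In several cases the reduction is exact and yields optimal designs for every $n$ and $d$. They include the centre of a symmetric convex region in the model with intercept, and the apex of a pyramid, placed at the origin, in the model without intercept.
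\end{abstract}

AMS subject classification: 62K05, 62K20, 41A17

Keywords and phrases: multivariate polynomial regression, slope estimation, response surface, Loewner ordering, inscribed ellipses

\section{Introduction}
\label{sec1}

Suppose that a response depends on $d$ factors through the model
\begin{equation}\label{1.1}
Y_i=p(x_i)+\varepsilon_i,\qquad i=1,\ldots,N .
\end{equation}
The errors are uncorrelated and centred with variance $\sigma^2$, and the $x_i$ are chosen from a compact set $\X\subset\R^d$ which is not contained in a hyperplane. The unknown function $p$ belongs to a space $\PP$. In the \emph{model with intercept}, $\PP$ consists of all polynomials of total degree at most $n$. In the \emph{model without intercept} we require in addition $p(0)=0$, and we then assume $0\in\X$. The quantity to be estimated is the slope $\nabla p(z)$ at a given point $z$.

For one factor this is a $c$-optimal design problem, and solutions for arbitrary degree are available [see \cite{murty1972}, \cite{dmp2010} and \cite{dms2021}]. Our starting point is the paper of \cite{dms2020}, who treat the model without intercept on a positive interval and find the points $z$ for which the optimal design is supported at Chebyshev points.

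Much of the interest in slopes comes from experiments with several factors, where the gradient tells how the response can be improved [see \cite{atkinson1970} and \cite{myers1975}]. The analytic solutions for the whole gradient known to us concern degrees up to three. Examples are the minimax designs of \cite{mukerjee1985} and the designs of \cite{melas2003} for the stationary point of a quadratic surface. For a given degree and a semialgebraic region, designs can be computed numerically [see \cite{decastro2019}]. For arbitrary degree there are results on scalar quantities, namely extrapolation \citep{studden1971a} and, in the language of polynomial inequalities, a single directional derivative \citep{sarantopoulos1991,burns2010}. Scalar results do not tell us how well all partial derivatives can be estimated from the same experiment. On a ball, for example, they leave a factor $d$ undetermined.

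In this paper we reduce the problem for the whole gradient to a design problem for a \emph{first-order} regression, simultaneously for all the usual criteria. Section \ref{sec2} contains the definitions and a tool for comparing sets of information matrices. In Section \ref{sec3} we prove the main result: at each interior point of a convex design space the reduction holds with relative error $O(\sqrt{\log n/n})$. We also show that the radial distribution of efficient designs has a limit which depends neither on the region nor on the criterion. In Section \ref{sec4} we give situations in which there is no error term, and illustrate the results on the ball, the simplex and the cube.

\section{Information matrices for the slope}
\label{sec2}

A design $\xi$ is a probability measure on $\X$ with finite support, whose masses are the proportions of the $N$ observations. Its information matrix for the slope at $z$ is the symmetric $d\times d$ matrix $C(\xi)$ with
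\begin{equation}\label{2.1}
u^\top C(\xi)u=\min\Big\{\int p^2\,d\xi \;:\; p\in\PP,\ \nabla p(z)=u\Big\},\qquad u\in\R^d .
\end{equation}
The slope is estimable if and only if $C(\xi)$ is nonsingular, and its best linear unbiased estimate then has covariance matrix $\sigma^2N^{-1}C(\xi)^{-1}$ [see \cite{pukelsheim2006}, Chapter 3]. We write $\le$ for the Loewner ordering and $|\cdot|$ for the Euclidean norm. The matrices which can be attained or exceeded form the set
\[
\Cn=\{C: 0\le C\le C(\xi)\text{ for some design }\xi\text{ on }\X\}.
\]

By a \emph{criterion} we mean an information function, that is, a nonnegative, nonconstant, concave, positively homogeneous and upper semicontinuous function $\phi$ on the nonnegative definite matrices. It is then increasing, and positive on positive definite matrices. Examples are the $D$-, $A$- and $E$-criteria $(\det C)^{1/d}$, $1/\tr C^{-1}$ and $\lambda_{\min}(C)$. The $\phi$-efficiency of $\xi$ is $\phi(C(\xi))/\sup_{\xi'}\phi(C(\xi'))$, and $\xi$ is $\phi$-optimal if this ratio is one.

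A \emph{first-order design} on a compact set $B\subset\R^d$, $B\neq\{0\}$, is a probability measure $\eta$ with masses $w_j$ at finitely many points $v_j\in B$. We put
\[
M(\eta)=\sum_j w_jv_jv_j^\top,\qquad
\M(B)=\{C:0\le C\le M(\eta)\text{ for some }\eta\text{ on }B\},
\]
and call $\eta$ $\phi$-optimal if it maximizes $\phi(M(\eta))$. By Carath\'eodory's theorem there is a $\phi$-optimal $\eta$ with at most $d(d+1)/2$ points.

We say that a design with masses $\omega_i$ at points $x_i\in\X$, not necessarily distinct, \emph{represents} the vector $v$ if, for a fixed choice of signs,
\[
v^\top\nabla p(z)=\sum_i\pm\,\omega_i\,p(x_i)\qquad\text{for all }p\in\PP .
\]
The next result is a variant of the theorem of \cite{elfving1952} and of its extension to quadratic loss by \cite{studden1971b}. The Jacobian matrix of a map $P$ is denoted by $P'$.

\begin{theorem}\label{tool}
Let $\kappa>0$.
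\begin{itemize}
\item[(1)] Suppose that for each $v\in B$ a design $\xi^v$ represents $v/\kappa$. Then for each first-order design $\eta$ on $B$ the design $\xi(\eta)=\sum_jw_j\xi^{v_j}$ satisfies $C(\xi(\eta))\ge\kappa^{-2}M(\eta)$. Hence $\kappa^{-2}\M(B)\subset\Cn$.
\item[(2)] Suppose that for each symmetric matrix $A$ with $|Av|\le1$ on $B$ there is a map $P\in\PP^d$ with $|P|\le 1$ on $\X$ and $P'(z)=\kappa A$. Then $\Cn\subset\kappa^{-2}\M(B)$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) The Cauchy--Schwarz inequality gives $\kappa^{-2}(v_j^\top\nabla p(z))^2\le\int p^2d\xi^{v_j}$. Multiply by $w_j$, sum over $j$ and use \eqref{2.1}.

(2) Applying \eqref{2.1} to the components of $P$ gives $\kappa^2\tr(A^2C(\xi))\le\int|P|^2d\xi\le1$. By scaling and continuity,
\begin{equation}\label{2.2}
\kappa^2\tr(HC(\xi))\le\max_{v\in B}v^\top Hv\qquad\text{for all }H\ge0 .
\end{equation}
The matrices $M(\eta)-S$ with $S\ge0$ form a closed convex set. If $\kappa^2C(\xi)$ were outside this set, a symmetric matrix $H$ would strictly separate it from the set. Since $S$ is arbitrary, $H$ would be nonnegative definite, contrary to \eqref{2.2}.
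\end{proof}

The assumption of (2) holds in particular if some $Q\in\PP^d$ maps $\X$ into $B$ and has $Q'(z)=\kappa I$, since we may take $P=AQ$.

In a general linear model the bound in part (1) loses information, even if all representable vectors are used. For two orthonormal contrasts of three treatments it only gives matrices of trace at most $1/2$, whereas the balanced design has information matrix $I/3$. We shall see that this loss vanishes asymptotically for the slope of a polynomial.

\section{Optimal designs for the slope in a convex region}
\label{sec3}

In this section $\X$ is convex and $z$ is an interior point. Both models are allowed. We use the inscribed ellipses of \cite{sarantopoulos1991} and define
\[
B_z=\big\{v: \text{there is }a\in\R^d\text{ with } z+a(1-\cos t)+v\sin t\in\X\text{ for all }t\big\}.
\]
Thus $B_z$ is the set of velocities at $z$ of the possibly degenerate ellipses in $\X$. It is a compact, convex and symmetric neighbourhood of the origin.

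Every trigonometric polynomial $\tau$ of degree at most $n$ satisfies the formula of \cite{riesz1914},
\begin{equation}\label{riesz}
\frac{\tau'(0)}n=\sum_{k=1}^{2n}(-1)^{k+1}\omega_k\tau(t_k),\quad
t_k=\frac{(2k-1)\pi}{2n},\quad \omega_k=\frac1{4n^2\sin^2(t_k/2)},
\end{equation}
and $\sum_k\omega_k=1$. Given a first-order design $\eta$ on $B_z$, choose for each $v_j$ a vector $a_j$ as in the definition of $B_z$. Let $\xi_n(\eta)$ be the design with
\begin{equation}\label{ellipse}
\text{mass } w_j\omega_k\ \text{ at }\ z+a_j(1-\cos t_k)+v_j\sin t_k .
\end{equation}

\begin{theorem}\label{main}
Let $z$ be an interior point of the compact convex set $\X$. There is a constant $c=c(\X,z)$ such that for all $n\ge2$
\begin{equation}\label{3.3}
\M(B_z)\ \subset\ n^2\,\Cn\ \subset\ \Big(1+c\sqrt{\tfrac{\log n}{n}}\Big)\,\M(B_z).
\end{equation}
If $\phi$ is any criterion and $\eta$ is a $\phi$-optimal first-order design on $B_z$, then the $\phi$-efficiency of $\xi_n(\eta)$ is at least $1-c\sqrt{\log n/n}$.
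\end{theorem}

The first-order problem does not depend on $n$, and the constant does not depend on $\phi$. At most $nd(d+1)$ support points are needed, although the model with intercept has $\binom{n+d}{d}$ parameters. For a single direction, \eqref{3.3} says that the inequality of Sarantopoulos is asymptotically exact, a question discussed by \cite{revesz2006}. Our concern is the statement about matrices. Its proof rests on the vector field $Ax\,\sin|Ax|/|Ax|$, which takes over the role of the Chebyshev polynomial.

The proof requires two lemmas. Let $h$ be the norm with unit ball $B_z$, and put
\[
K=\X-z,\qquad L=\{\ell\in\R^d:\ell^\top x\le1\text{ for all }x\in K\},\qquad R=\max_{\ell\in L}|\ell| .
\]
The polar set $L$ is a compact convex neighbourhood of the origin. For $\zeta\in\CC^d$ define
\[
W(\zeta)=\sup_\nu\ \arcosh\int|1-\ell^\top\zeta|\,d\nu(\ell),
\]
where $\nu$ runs through the finitely supported probability measures on $L$ with mean zero. The integral is always at least one.

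\begin{lemma}\label{weight}
We have $h(y)\le R|y|$ for $y\in\R^d$. The function $W$ is continuous and plurisubharmonic, and
\begin{equation}\label{3.4}
(1-R|\zeta|)\,h(\im\zeta)\ \le\ W(\zeta)\ \le\ \arcosh\big(1+R\dist(\zeta,K)\big).
\end{equation}
\end{lemma}

\begin{proof}
The function $\arcosh(|u_1|+\dots+|u_k|+|1-u_1-\dots-u_k|)$ is the Siciak extremal function of the standard simplex, and in particular it is plurisubharmonic on $\CC^k$ [see \cite{baran1988} or \cite{klimek1991}, Section 5.4]. If $\nu$ has masses $\nu_0,\dots,\nu_k$ at $\ell_0,\dots,\ell_k$, the affine functions $u_i=\nu_i(1-\ell_i^\top\zeta)$ sum to one. So $W$ is a supremum of plurisubharmonic functions. Moreover, $\cosh W$ is Lipschitz continuous with constant $R$ and equals one on $K$. Hence $W$ is continuous and plurisubharmonic and satisfies the upper bound.

Now fix $y\ne0$. For $b\in L$ let $G(b)$ be the maximum of $\int(\ell^\top y)^2d\nu$ over the finitely supported probability measures on $L$ with mean $b$. The function $G$ is concave, and $s=\sqrt{G(0)}$ is positive. Since $G$ has a supergradient at the interior point $0$, there is a vector $a$ with
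\[
(\ell^\top y)^2\le G(\ell)\le s^2(1-2\ell^\top a),\qquad \ell\in L .
\]
With $v=y/s$ we get $\ell^\top a\le1/2$ and $(\ell^\top a)^2+(\ell^\top v)^2\le(1-\ell^\top a)^2$. Therefore $\ell^\top(a(1-\cos t)+v\sin t)\le1$ for all $\ell\in L$ and all $t$. As $K$ is the polar set of $L$, this shows $v\in B_z$. Consequently
\begin{equation}\label{3.5}
h(y)^2\le G(0)\le R^2|y|^2 .
\end{equation}

Let $\im\zeta=y$ and let $\nu$ attain $G(0)$. The numbers $u=1-\ell^\top\zeta$ satisfy
\[
(\im u)^2=(|u|+\re u)(|u|-\re u)\le2(1+R|\zeta|)(|u|-\re u).
\]
Integration yields $\cosh W(\zeta)\ge1+h(y)^2/(2+2R|\zeta|)$. For $R|\zeta|\le1$ we use \eqref{3.5} and $\arsinh t\ge t-t^3/6$ to obtain
\[
W(\zeta)\ge2\arsinh\frac{h(y)}{2\sqrt{1+R|\zeta|}}
\ge h(y)\Big(1-\frac{R|\zeta|}2\Big)\Big(1-\frac{R^2|\zeta|^2}{24}\Big)\ge(1-R|\zeta|)h(y).
\]
For $R|\zeta|>1$ or $y=0$ the lower bound is trivial.
\end{proof}

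The second lemma converts radial vector fields into polynomial maps. Limit relations between polynomials and entire functions of exponential type go back to Bernstein [for several variables see \cite{ganzburg2019}]. Our method, a cutoff followed by a $\bar\partial$-correction, is standard in complex analysis [see \cite{berman2018} for related work on real polynomials].

\begin{lemma}\label{transfer}
There are positive numbers $\kappa_n=n\big(1-O(\sqrt{\log n/n})\big)$, depending only on $\X$, $z$ and $n$, with the following property. Let $\psi$ be an odd entire function, real on $\R$, such that $|\psi(s)/s|\,e^{-|\im s|}$ is bounded on $\CC$. For all large $n$ and every symmetric matrix $A$ with $|Av|\le1$ on $B_z$ there is a map $P\in\PP^d$ with
\[
P'(z)=\kappa_n\psi'(0)A,\qquad |P(x)|\le\big|\psi\big(\kappa_n|A(x-z)|\big)\big|+O(n^{-2})\quad(x\in\X).
\]
The threshold for $n$ and the error term are uniform in $A$ and $x$.
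\end{lemma}

\begin{proof}
In this proof $c_1$ denotes constants which depend only on $\X$, $z$ and $\psi$ and may change from line to line.

\emph{Step 1: an entire vector field.} Write $\psi(s)=s\Psi(s^2)$ with $\Psi$ entire, and put $F(\zeta)=A\zeta\,\Psi(\zeta^\top A^2\zeta)$. Then $F'(0)=\psi'(0)A$, and $|F(x)|=|\psi(|Ax|)|$ for real $x$. If $u\in\CC^d$ and $s^2=u^\top u$, then
\[
2(\im s)^2=|s^2|-\re s^2\le|u|^2-|\re u|^2+|\im u|^2=2|\im u|^2 .
\]
We apply this to $u=A\zeta$. Since $|Ay|\le h(y)\le R|y|$ for real $y$, it follows that
\begin{equation}\label{3.6}
|F(\zeta)|\le c_1|\zeta|\,e^{h(\im\zeta)} .
\end{equation}

\emph{Step 2: localization.} Choose $\rho>0$ with $h(y)\ge\rho|y|$ for all $y$, and set
\[
\lambda=\frac{R\rho}2,\qquad r^2=\frac{25(2d+5)\log n}{\lambda n},\qquad \kappa_n=(1-2Rr)n,\qquad
\delta=ne^{-\lambda nr^2/25}.
\]
Thus $\delta=n^{-2d-4}$. Let $n$ be so large that $\kappa_n>0$ and $20n^{-2}\le r\le1$. For a component $f$ of $F$ define
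\[
g(\zeta)=f(\kappa_n\zeta)\exp(-\lambda n\,\zeta^\top\zeta).
\]
If $\zeta=x+iy$ and $|\zeta|\le r$, then \eqref{3.4} gives $\kappa_nh(y)-nW(\zeta)\le-nRr\,h(y)\le-2\lambda n|y|^2$. Together with \eqref{3.6} and $\re\zeta^\top\zeta=|x|^2-|y|^2$ this yields $|g|e^{-nW}\le c_1n|\zeta|e^{-\lambda n|\zeta|^2}$. In particular
\begin{equation}\label{3.7}
|g(\zeta)|e^{-nW(\zeta)}\le c_1r\delta\qquad\text{for } r/5\le|\zeta|\le r .
\end{equation}

\emph{Step 3: correction to a polynomial.} Let $\chi$ be a smooth function with values in $[0,1]$ which equals one for $|\zeta|\le r/2$, vanishes for $|\zeta|\ge r$ and satisfies $|\bar\partial\chi|\le c_1/r$. We use Theorem 4.4.2 of \cite{hormander1990}: if $\varphi$ is plurisubharmonic on $\CC^d$ and $\gamma$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\gamma|^2e^{-\varphi}<\infty$, then $\bar\partial u=\gamma$ has a solution with $\int|u|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|\gamma|^2e^{-\varphi}$. For $\varphi=2nW$ and $\gamma=\bar\partial(\chi g)=g\,\bar\partial\chi$ we obtain from \eqref{3.7}
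\begin{equation}\label{3.8}
\int_{\CC^d}|u|^2e^{-2nW}(1+|\zeta|^2)^{-2}\le c_1\delta^2 .
\end{equation}
The function $q=\chi g-u$ is entire. By \eqref{3.4} we have $e^W\le2(1+R|\zeta|)$, so $\int|q|^2(1+|\zeta|)^{-2n-4}$ is finite. The homogeneous parts of $q$ are orthogonal on spheres. Hence a nonzero part of degree $k$ requires $2k+2d<2n+4$, and $q$ is a polynomial of degree at most $n$.

\emph{Step 4: the error on $K$.} Let $x\in K$ and let $D\subset\CC^d$ be the ball of radius $n^{-2}$ about $x$. Since $\arcosh(1+t)\le\sqrt{2t}$, we have $nW\le\sqrt{2R}$ on $D$. So \eqref{3.8} implies $\|u\|_{L^2(D)}\le c_1\delta$.

If $|x|\le r/4$, then $u=g-q$ is holomorphic on $D$. The mean value inequality and Cauchy's estimate give $|u(x)|\le c_1n^{2d}\delta$ and $|\nabla u(x)|\le c_1n^{2d+2}\delta$.

If $|x|>r/4$, then $|\chi g|\le c_1\delta$ on $D$ by \eqref{3.7}. Hence $\|q\|_{L^2(D)}\le c_1\delta$ and $|q(x)|\le c_1n^{2d}\delta$. In this case also $|g(x)|\le c_1n|x|e^{-\lambda n|x|^2}\le c_1\delta$.

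As $g$ is real on $\R^d$, the real polynomial $p(x)=\re q(x-z)$ therefore satisfies
\[
p(x)=g(x-z)+O(n^{-2})\quad(x\in\X),\qquad \nabla p(z)=\kappa_n\nabla f(0)+O(n^{-2}).
\]
Adding a linear form with coefficients $O(n^{-2})$ removes the error in the gradient. In the model without intercept we have $0\in\X$ and $|g(-z)|\le c_1n|z|e^{-\lambda n|z|^2}$. Thus $p(0)=O(n^{-2})$, and we subtract this constant. The $d$ polynomials obtained from the components of $F$ form the required map.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}.}
For $p\in\PP$ the function $\tau(t)=p(z+a(1-\cos t)+v\sin t)$ is a trigonometric polynomial of degree at most $n$ with $\tau'(0)=v^\top\nabla p(z)$. By \eqref{riesz}, the masses $\omega_k$ on this ellipse represent $v/n$. Theorem \ref{tool}(1) gives $C(\xi_n(\eta))\ge n^{-2}M(\eta)$ and the first inclusion.

Next we apply Lemma \ref{transfer} with $\psi=\sin$. The resulting maps are bounded by $1+O(n^{-2})$, uniformly in $A$. After division by this bound they satisfy the assumption of Theorem \ref{tool}(2) with $\kappa=n(1-O(\sqrt{\log n/n}))$. This proves the second inclusion for large $n$. The remaining degrees are covered by enlarging $c$, because $\Cn$ is bounded and $\M(B_z)$ contains all sufficiently small nonnegative definite matrices. The efficiency bound follows since $\phi$ is increasing and homogeneous. \hfill$\Box$

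\bigskip

We now show that the weights in \eqref{ellipse} are asymptotically forced. Let $\phi^*$ be the maximum of $\phi$ on $\M(B_z)$. Separating the convex set $\{\phi>\phi^*\}$ from the matrices $M(\eta)-S$, $S\ge0$, and using homogeneity, we find a matrix $H\ge0$ with
\begin{equation}\label{dual}
\max_{v\in B_z}v^\top Hv=1,\qquad \phi(C)\le\phi^*\tr(HC)\quad\text{for all }C\ge0 .
\end{equation}
For the $D$-criterion, $\{v:v^\top Hv\le1\}$ is the ellipsoid of least volume containing $B_z$.

\begin{theorem}\label{shell}
In the situation of Theorem \ref{main}, let $H$ satisfy \eqref{dual}, and let $\xi_n$ be any designs whose $\phi$-efficiency in the model of degree $n$ tends to one. Then the distribution of $n\,|H^{1/2}(x-z)|$ under $\xi_n$ converges weakly to the distribution with
\[
\text{mass }\ \frac{8}{\pi^2(2k-1)^2}\ \text{ at }\ \frac{(2k-1)\pi}2,\qquad k=1,2,\ldots
\]
\end{theorem}

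For large $n$ an efficient design must therefore take about $81\%$ of the observations near the first of these shells and about $9\%$ near the second.

\begin{proof}
Put $A=H^{1/2}$ and $r_k=(2k-1)\pi/2$. Since $\kappa_n/n\to1$, it suffices to consider the distribution $\mu_n$ of $\kappa_n|A(x-z)|$. By Theorem \ref{main} and \eqref{dual}, $\liminf\kappa_n^2\tr(HC(\xi_n))\ge1$. Let $\psi$ be as in Lemma \ref{transfer} and bounded on $\R$. Applying \eqref{2.1} to the components of the corresponding map $P$ gives
\[
\kappa_n^2\psi'(0)^2\tr(HC(\xi_n))\le\int|P|^2d\xi_n\le\int\psi^2d\mu_n+o(1).
\]
Hence
\begin{equation}\label{3.10}
\liminf_{n\to\infty}\int\psi^2d\mu_n\ge\psi'(0)^2 .
\end{equation}
Let $\mu$ be the vague limit of a subsequence of $(\mu_n)$. For $\psi=\sin$, \eqref{3.10} says that $\int\cos^2s\,d\mu_n(s)\to0$, so $\mu$ is concentrated on the points $r_k$.

Now take $\psi=\sin+\,\epsilon\psi_k$ with $\epsilon\in\R$ and $\psi_k(s)=s\cos s/(r_k^2-s^2)$. Since $\sin^2\le1$ and $\psi_k$ vanishes at infinity, \eqref{3.10} yields
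\[
1+2\epsilon\int\psi_k(s)\sin s\,d\mu(s)+\epsilon^2\int\psi_k^2\,d\mu\ \ge\ (1+\epsilon r_k^{-2})^2 .
\]
Letting $\epsilon\to0$ from both sides we obtain $\int\psi_k(s)\sin s\,d\mu(s)=r_k^{-2}$. The integrand equals $1/2$ at $r_k$ and vanishes at the other $r_j$. Therefore $\mu(\{r_k\})=2/r_k^2$. These masses sum to one, and so the whole sequence converges weakly.
\end{proof}

\section{Explicit solutions for a fixed degree}
\label{sec4}

Let $T_n$ and $U_n$ be the Chebyshev polynomials of the first and second kind. From \cite{dms2020} we take the polynomial
\[
S_n(s)=T_n\Big(s\big(1+\cos\tfrac{\pi}{2n}\big)-\cos\tfrac{\pi}{2n}\Big).
\]
It vanishes at $0$, is bounded by one on $[0,1]$, and takes the values $\pm1$ alternately at $n$ points $0<s_1<\dots<s_n=1$. We write $\mathbf 1=(1,\dots,1)^\top$.

\begin{theorem}\label{exact}
Let $n,d\ge1$. In each of the following cases
\[
\Cn=\kappa^{-2}\M(B).
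\]
Moreover, for every criterion $\phi$ and every $\phi$-optimal first-order design $\eta$ on $B$, the design $\sum_jw_j\xi^{v_j}$ is $\phi$-optimal for the slope at $z$.
\begin{itemize}
\item[(a)] The set $\X$ is symmetric and star-shaped about $z$, and either the model has an intercept or $z=0$. Here $B=\X-z$, and $\kappa=m$ is the largest odd integer not exceeding $n$. The design $\xi^v$ has masses $\omega_k$ at $z+v\sin t_k$, with $m$ in place of $n$ in \eqref{riesz}.
\item[(b)] The model has no intercept, $z=0$, and $\X=\{sv:0\le s\le1,\ v\in B\}$ for a compact subset $B$ of a hyperplane $\{v:e^\top v=1\}$. Here $\kappa=n\cot\frac{\pi}{4n}$, and $\xi^v$ has masses
\[
\frac1{\kappa s_i}\prod_{l\ne i}\frac{s_l}{|s_l-s_i|}\quad\text{at }\ s_iv,\qquad i=1,\dots,n .
\]
\item[(c)] The model has an intercept, $\X=[-1,1]^d$, and each coordinate $z_j$ is a zero of $T_n$. Here $B=\{v:v_j^2\le1-z_j^2\text{ for all }j\}$, $\kappa=n$, and $\xi^v$ has masses $\omega_k$ at $z\cos t_k+v\sin t_k$.
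\item[(d)] The model has an intercept, $\X=[-1,1]^d$, and $z=b\mathbf 1$ with $b>\cos\frac{\pi}{2n}$. Here $B=\X$, $\kappa=T_n'(b)$, and for $k\le 2n$ and $l\le n$ the design $\xi^v$ has mass
\[
\frac{\omega_k\,T_n(b)}{(b-\cos t_l)\,T_n'(b)}\quad\text{at }\ \mathbf 1\cos t_l\cos t_k+v\sin t_l\sin t_k .
\]
\end{itemize}
\end{theorem}

Case (b) covers experiments in which the factors are amounts of ingredients, the total amount is bounded, and the proportions are restricted to an arbitrary compact set. For $d=1$ it gives the design of \cite{dms2020} at $z=0$. Case (d) includes the vertex $\mathbf 1$ and points outside the cube.

\begin{proof}
In each case we verify both assumptions of Theorem \ref{tool}. Let $A$ be symmetric with $|Av|\le1$ on $B$.

(a) The odd part of $t\mapsto p(z+v\sin t)$ is a trigonometric polynomial of degree at most $m$, and both sides of \eqref{riesz} vanish for even periodic functions. Hence $\xi^v$ represents $v/m$. As $T_m$ is odd,
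\begin{equation}\label{4.1}
P(x)=\pm A(x-z)\,\frac{T_m(|A(x-z)|)}{|A(x-z)|}
\end{equation}
is a polynomial map of degree at most $m$ which vanishes at $z$. It satisfies $|P|\le1$ on $\X$, and $P'(z)=mA$ for a suitable sign.

(b) Interpolation at $0,s_1,\dots,s_n$ shows that a univariate polynomial $q$ of degree at most $n$ with $q(0)=0$ satisfies
\[
q'(0)=\sum_{i=1}^n \gamma_iq(s_i),\qquad \gamma_i=\frac1{s_i}\prod_{l\ne i}\frac{s_l}{s_l-s_i}.
\]
The $\gamma_i$ alternate in sign, so the choice $q=S_n$ gives $\sum_i|\gamma_i|=|S_n'(0)|=n\cot\frac\pi{4n}$. The choice $q(s)=p(sv)$ now shows that $\xi^v$ represents $v/\kappa$. On $\X$ we have $|Ax|\le e^\top x\le1$. Therefore $P(x)=\pm Ax\,S_n(e^\top x)/(e^\top x)$ has the required properties.

(c) The support points lie in the cube, and $\xi^v$ represents $v/n$ by \eqref{riesz}. Since $|T_n'(z_j)|=n(1-z_j^2)^{-1/2}$, the map with components $Q_j(x)=nT_n(x_j)/T_n'(z_j)$ sends $\X$ into $B$ and has $Q'(z)=nI$.

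(d) We follow the classical route from Bernstein's inequality to Markov's. The polynomial $q(s)=v^\top\nabla p(s\mathbf 1)$ has degree at most $n-1$. Interpolation at the zeros of $T_n$ gives
\[
\frac{q(b)}{T_n'(b)}=\sum_{l=1}^n\lambda_l\,\frac{q(\cos t_l)}{T_n'(\cos t_l)},\qquad
\lambda_l=\frac{T_n(b)}{(b-\cos t_l)T_n'(b)} .
\]
The $\lambda_l$ are positive and sum to one. The ellipse $t\mapsto\mathbf 1\cos t_l\cos t+v\sin t_l\sin t$ lies in the cube. If $\tau$ is the restriction of $p$ to it, then $q(\cos t_l)/T_n'(\cos t_l)=\pm\tau'(0)/n$. By \eqref{riesz}, $\xi^v$ represents $v/\kappa$. Finally, $Q(x)=(T_n(x_1),\dots,T_n(x_d))^\top$ maps the cube into itself and has $Q'(z)=\kappa I$.
\end{proof}

On the ball the same tool handles all boundary points, provided that the criterion has a symmetry. All criteria which depend only on the eigenvalues have it.

\begin{theorem}\label{sphere}
Consider the model with intercept on the unit ball, with $d\ge2$, $n\ge1$ and $|z|=1$. Assume that $\phi(JCJ)=\phi(C)$ for all $C$, where $J=2zz^\top-I$. Let
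\[
B=\{z/n^2\}\cup\{u/n:|u|=1,\ u^\top z=0\}.
\]
For $v=u/n$ let $\xi^v$ have masses $\omega_k$ at $z\cos t_k+u\sin t_k$. For $v=z/n^2$ let $\xi^v$ be the one-factor design of Theorem \ref{exact}(d) for $b=1$ and direction $1$, placed on the diameter by $s\mapsto sz$. If $\eta$ is a $\phi$-optimal first-order design on $B$, then $\sum_jw_j\xi^{v_j}$ is $\phi$-optimal for the slope at $z$. In particular,
\[
\min_\xi\tr C(\xi)^{-1}=n^2(n+d-1)^2 .
\]
\end{theorem}

\begin{proof}
We may assume $z=(1,0,\dots,0)^\top$. Each $\xi^v$ represents $v$, so the information matrix of the mixture is at least $M(\eta)$. Because $T_n(s)^2+(1-s^2)U_{n-1}(s)^2=1$, the map
\[
x\mapsto\big(T_n(x_1),\,x_2U_{n-1}(x_1),\,\dots,\,x_dU_{n-1}(x_1)\big)^\top
\]
sends the ball into itself. Its Jacobian at $z$ is $\Delta=\diag(n^2,n,\dots,n)$. Multiplying the map by $\Delta^{-1}$, we get from Theorem \ref{tool}(2) that $\Cn\subset\M(E)$ with $E=\{v:|\Delta v|\le1\}$.

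Write $v\in E$ as $v_1z+\tilde v$ with $\tilde v^\top z=0$. Then $\frac12(vv^\top+Jvv^\top J)=v_1^2zz^\top+\tilde v\tilde v^\top$, and this matrix lies in $\M(B)$ since $n^4v_1^2+n^2|\tilde v|^2\le1$. By concavity and invariance, $\phi$ has the same maximum on $\M(E)$ as on $\M(B)$. This proves optimality. The minimum of $\tr C^{-1}$ on $\M(E)=\{C\ge0:\tr(\Delta^2C)\le1\}$ is $(\tr\Delta)^2$.
\end{proof}

\begin{remark}
In the model with intercept the maps used above also give efficiency bounds for the designs of Theorem \ref{main} which contain no unspecified constant.

First, suppose that $z-\X\subset\alpha(\X-z)$. For $u\in\X-z$ the segment from $z-u/\alpha$ to $z+u$ is a degenerate ellipse with velocity $u/\sqrt\alpha$ at $z$, so $\X-z\subset\sqrt\alpha\,B_z$. The map \eqref{4.1} needs no symmetry, and it shows that $\Cn\subset\alpha m^{-2}\M(B_z)$. The efficiency is therefore at least $m^2/(\alpha n^2)$.

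Second, let $\X=[-1,1]^d$. Let $q_j$ maximize $q'(z_j)$ among the polynomials of degree at most $n$ bounded by one on $[-1,1]$, and call the maximum $\beta_j$. The map with components $q_j(x_j)/\beta_j$ has Jacobian $I$ at $z$ and takes values in the box with half sides $1/\beta_j$. On the other hand, $B_z$ is the box with half sides $(1-z_j^2)^{1/2}$. The efficiency is therefore at least $\min_j(1-z_j^2)\beta_j^2/n^2$. This bound involves only one-factor problems and does not deteriorate with $d$.
\end{remark}

\begin{example}
We begin with a cubic or quartic regression on $[-1,1]^7$ and $z=0$. An orthogonal two-level design with eight runs $v_j$ has $M(\eta)=I$ and is $D$-, $A$- and $E$-optimal on the cube. By Theorem \ref{exact}(a), the design with mass $1/18$ at each point $\pm v_j/2$ and mass $1/144$ at each point $\pm v_j$ is $D$-, $A$- and $E$-optimal for the slope. It has $32$ points, while the quartic model with intercept has $330$ parameters. Each partial derivative is estimated with variance $9\sigma^2/N$. The same theorem, applied to the union of the coordinate axes, shows that varying one factor at a time gives an average variance of at least $63\sigma^2/N$.

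Next take the model without intercept on $[0,1]^d$ and any interior point $z$. The set $B_z$ is the box with half sides $\sqrt{z_j(1-z_j)}$, and we may use $a=\mathbf 1/2-z$ for all ellipses. An orthogonal two-level design on this box is again $D$-, $A$- and $E$-optimal, and Theorem \ref{main} gives
\[
\min_\xi\tr C(\xi)^{-1}=n^2\sum_{j=1}^d\frac1{z_j(1-z_j)}\,\Big(1+O\big(\sqrt{\log n/n}\big)\Big).
\]

For the unit ball and for the simplex $\{x:x_i\ge0,\ \sum_ix_i\le1\}$, the set $B_z$ is an ellipsoid $\{v:v^\top \Gamma^{-1}v\le1\}$ [see \cite{sarantopoulos1991} and \cite{milev2005}]. On the ball $\Gamma=I-zz^\top$ and $a=-z$. On the simplex $\Gamma=\diag(z)-zz^\top$, and for a boundary point $v$ of $B_z$ the vector $a$ has coordinates $(v_i^2/z_i-z_i)/2$. Equal weights on $d$ principal semi-axes of $B_z$ are $D$-optimal, and weights inversely proportional to their lengths are $A$-optimal. In both cases \eqref{ellipse} is an asymptotically optimal design with at most $2nd$ points, and
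\[
\min_\xi\tr C(\xi)^{-1}=n^2\big(\tr \Gamma^{-1/2}\big)^2\Big(1+O\big(\sqrt{\log n/n}\big)\Big).
\]
For the ball, $\tr \Gamma^{-1/2}=d-1+(1-|z|^2)^{-1/2}$.
\end{example}

We do not know whether the order of the error term in Theorem \ref{main} can be improved for all convex regions. Boundary and exterior points are covered only in the cases listed in Theorems \ref{exact} and \ref{sphere}.

\setlength{\bibsep}{1pt}
\end{document}
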